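# Monotone Paths and Minimal Points in Definable Sets Ordered by Polyhedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a semialgebraic set, or any set definable in an o-minimal structure on the real field, when ordered by a polyhedral cone, splits into finitely many parts such that comparable points of one part are joined by an increasing path in the set. Moreover, accessibility by increasing paths is a definable relation. For definable problems with polyhedral orders we deduce minimal point theorems in which a locally minimal point is reached along a path. We also show that the inner distance of a definable set with respect to a polyhedral norm is definable. Among closed pointed definable convex cones, the decomposition property characterizes the polyhedral ones.

**Keywords:** *Minimal point theorems, monotone paths, polyhedral cones, o-minimal structures, inner distance*

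**AMS subject classification:** 49 J 40, 90 C 29, 03 C 64, 14 P 10

Fix an o-minimal structure on the real field, for instance that of the semialgebraic or of the globally subanalytic sets; "definable" always refers to this structure. Let $C\subset\mathbb R^N$ be a closed convex cone. We write $p\le_C q$ if $q-p\in C$, and $[p,q]=(p+C)\cap(q-C)$. The cone is *polyhedral* if it is given by finitely many linear inequalities $\ell_i\ge0$, and a norm is *polyhedral* if its unit ball is a polytope.

A *path* is a continuous map $\gamma:[0,1]\to\mathbb R^N$. It is *increasing* if $\gamma(s)\le_C\gamma(t)$ for $s\le t$. For $A\subset\mathbb R^N$ we introduce the accessibility relation

$$p\to_A q\qquad\text{iff}\qquad\text{some increasing path in $A$ leads from $p$ to $q$.}$$

Suppose for a moment that $C$ is pointed. A point $p\in A$ is *locally minimal* if it is isolated in $A\cap(p-C)$. Since $C$ is well based, there is a linear functional $\sigma$ with $\|z\|\le\sigma(z)$ on $C$. An increasing path parametrized by $\sigma$ is 1-Lipschitz, so the Arzelà–Ascoli theorem shows that

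$$\to_U\ \text{ is a closed partial order on every compact set } U. \tag{1}$$

A *definable family of paths* consists of paths $\Gamma(\lambda,\cdot)$, $\lambda\in\Lambda$, with $\Gamma$ a definable map. A set of pairs $(p,q)$ is *definably realized in* $A$ if one such family contains, for each pair, an increasing path in $A$ from $p$ to $q$. This property is preserved by finite unions and compositions of relations.

We use the following facts, all valid uniformly in definable families (see [5]).

- A definable function of one variable is piecewise monotone and piecewise $C^r$ for any given $r$.
- A definable set has a finite partition into $C^1$ cells compatible with finitely many given definable sets. A $d$-dimensional cell is definably homeomorphic to $\mathbb R^d$, and the relative boundary of a definable subset of it has dimension less than $d$.
- Definable choice and curve selection hold.

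Curve selection and the monotonicity of the functions $\ell_i\circ\gamma$ near $0$ give the following statement, and its analogue for $-C$.

**(G)** *If $C$ is polyhedral, $Z\subset a+C$ is definable and $a\in\operatorname{cl}Z$, then there is a definable increasing path $\gamma$ with $\gamma(0)=a$ and $\gamma((0,1])\subset Z$. It can be chosen to depend definably on parameters.*

The minimal point theorem of Göpfert, Tammer and Zălinescu [6: Theorem 1], like its later extensions [7, 12], produces a minimal point through an infinite sequence of jumps. It does not say which improvements can be carried out continuously inside the given set, as is required in Smale's approach to Pareto optima [14] and in descent dynamics (cf. [1]). The difficulty is that $\to_A$ quantifies over all continuous paths, so it has no evident finite description even when $A$ is given by polynomial inequalities. We obtain one by pushing increasing paths into sets of smaller dimension. Once accessibility is known to be definable, the boundaries of accessible sets are again definable sets of smaller dimension, and this allows us to compare $\to_A$ with $\le_C$.

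**Theorem 1.** *Let $C\subset\mathbb R^N$ be a polyhedral cone, not necessarily pointed, and let $A\subset\mathbb R^N$ be definable. Then:*

(i) *$A$ has a partition into definable sets $A_1,\dots,A_M$ such that, for all $j$ and all $p,q\in A_j$,*
$$p\le_C q\quad\Longleftrightarrow\quad p\to_A q.$$

(ii) *The relation $\to_A$ is definably realized in $A$. In particular, it is definable.*

*If $A$ runs through a definable family, the parts can be chosen to depend definably on the parameter, with $M$ and the family of paths independent of it.*

**Proof.** We shall establish the following property, which contains (i).

**(P)** *$A$ has a finite definable partition such that the pairs $p\le_Cq$ lying in a common part are definably realized in $A$.*

*Step 1:* (P) *implies* (ii). Let $A_1,\dots,A_M$ be the parts. Let $Q$ be the set of those $(a,b)\in A\times A$ for which there are $j$ and $c\in A_j$ with

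$$a\in\operatorname{cl}(A_j\cap[a,c])\qquad\text{and}\qquad b\in\operatorname{cl}(A_j\cap[c,b]).$$

For such a pair, (G) gives increasing paths in $A$ from $a$ to some $a'\in A_j\cap[a,c]$ and from some $b'\in A_j\cap[c,b]$ to $b$. Property (P) joins $a'$ to $b'$. So the reflexive relation $Q$ is definably realized in $A$.

Now let $\gamma$ be any increasing path in $A$ and put $T_j=\gamma^{-1}(A_j)$. Given $s<1$, some $T_j$ accumulates at $s$ from the right. With $s'=\sup T_j$ we have $(\gamma(s),\gamma(s'))\in Q$, as one sees by taking $c=\gamma(u)$ with $u\in T_j$, $u>s$. Start from $s=0$ and repeat. No index $j$ occurs twice, so we reach $1$ in at most $M$ rounds. Hence $\to_A$ is the $M$-fold composition $Q^M$, which proves (ii).

*Step 2: Reductions.* We prove (P) by induction on $d$, simultaneously for all $N$, all $C$ and all definable families of sets of dimension at most $d$. The parameter of the family is suppressed. Cell decompositions are taken with the parameter coordinates first, and all case distinctions below are definable conditions on the parameter. Thus all constructions and bounds are uniform.

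Call a path *monotone* if each of its coordinates is nondecreasing or nonincreasing. Suppose (P) is known in dimension $d$ for the positive orthants. Apply it to all coordinate reflections of a set and intersect the partitions. Then *any* two points of one part are joined in the set by a monotone path from a definable family. For the set $\{(z,(\ell_i(z))_i):z\in A\}$ this yields (P) for $A$ and $C$.

So let $C=\mathbb R^N_+$ and $\sigma(z)=\sum z_i$. We write $\le$ for $\le_C$, and $p\ll q$ if $p_i<q_i$ for all $i$. For $d\le1$, the set splits into points and arcs with monotone coordinates. Let $d\ge2$.

Cells of dimension less than $d$ are covered by the induction hypothesis, and a $d$-dimensional cell contained in another one is open in it. After cell decomposition we may therefore assume that $A$ is a connected $d$-dimensional $C^1$ submanifold such that:

- the set of sign vectors of the elements of the tangent space $T_zA$ does not depend on $z$;
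- each coordinate projection $z\mapsto(z_i)_{i\in I}$ has constant rank on $A$.

We delete the coordinates which are constant on $A$. The others have nowhere vanishing differential, so the *slices* $A\cap\{z_i=t\}$ have dimension less than $d$. We also have:

**(T)** *If $p\to_Aq$, then through every point of $A$ passes a $C^1$ curve in $A$ whose $i$-th coordinate is constant if $p_i=q_i$ and has positive derivative if $p_i<q_i$.*

Indeed, let $I=\{i:p_i=q_i\}$. For each $i\notin I$, a Lipschitz increasing path from $p$ to $q$ has somewhere a derivative which is nonnegative, zero on $I$ and positive at $i$. Tangent vectors with these signs exist at every point of $A$. Their sum has the sign vector of $q-p$, and the constant rank theorem gives the curve.

For $V\subset U\subset A$ write $V\lhd U$ if any two points of $V$ which agree in some coordinate are joined by a monotone path in $U$, taken from a definable family. Applying the induction hypothesis to the $N$ families of slices of $U$, we see that every definable $U\subset A$ has a finite partition into cells $V\lhd U$.

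Fix a $d$-dimensional cell $D\lhd A$. It suffices to partition $D$ so that the pairs $p\ll q$ in a common part are definably realized in $A$. From now on, interiors, boundaries $\partial$ and neighbourhoods are relative to $D$, and $\to$ means $\to_D$.

*Step 3: If $U\subset D$ is compact, $p\in U$, $q\in D$ and $p\le q$, then $p\to_Ur$ for some $r\le q$ with $r=q$ or $r\in\partial U$.*

First observe:

**(S)** *If $r\ll q$ in $D$, then a nonconstant increasing path lying in a slice of $A$ starts at $r$.*

Indeed, $\{z\in D:z\gg r\}$ is open and nonempty. It is not all of $D\setminus\{r\}$, because $z_1$ has no local minimum. Since $d\ge2$, the set $D\setminus\{r\}$ is connected, so it contains a boundary point $r'$ of that open set. Then $r\le r'$, the two points agree in some coordinate, and $D\lhd A$ gives the path.

By (1), we can maximize $\sigma$ over the points $r\le q$ with $p\to_Ur$. Suppose that a maximizer $r$ lies in $\operatorname{int}U$ and differs from $q$. If $r$ and $q$ agree in some coordinate, then $r\to_Aq$. Otherwise (S) applies. In both cases a short nonconstant initial piece of the path stays in $U$ and below $q$, which contradicts maximality.

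*Step 4: If $O\subset D$ is open, $p\ll q$ and $p\to_Oq$, then $p'\to_Oq'$ for all $p'$ near $p$ and $q'$ near $q$.*

Let $\gamma$ be an increasing path in $O$ from $p$ to $q$, and let $U\subset O$ be a compact neighbourhood of its image. Let $\delta>0$ be smaller than the distance, in the maximum norm, from this image to $D\setminus\operatorname{int}U$. If $a\le b$ are points of $D$ within $\delta$ of one point of $\gamma$, then $a\in U$ and $[a,b]$ misses $\partial U$. So $a\to_Ob$ by Step 3.

Choose points $p=x^0\le x^1\le\dots\le x^l=q$ on $\gamma$ with consecutive distances less than $\delta/2$. By (T), there are tangent vectors $u^j$ and $v^j$ at $x^j$ with the sign vectors of $x^j-p$ and $q-x^j$, respectively. Choose successively $\alpha_0=0,\alpha_1,\dots,\alpha_l$ and $\beta_l=0,\beta_{l-1},\dots,\beta_0$ such that

$$\alpha_jv^j_i>\alpha_{j-1}v^{j-1}_i\quad\text{if }v^j_i>0,\qquad\quad \beta_{j-1}u^{j-1}_i>\beta_ju^j_i\quad\text{if }u_i^{j-1}>0.$$

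Put $w^j=\alpha_jv^j-\beta_ju^j$, so that $w^0=w^l=0$.

Suppose $x^{j-1}_i=x^j_i$. Then $u_i^{j-1},u_i^j$ have the same sign, and so have $v_i^{j-1},v_i^j$. Since $p_i<q_i$, at least one of these two pairs is positive. Hence $w^{j-1}_i<w^j_i$.

Consequently, moving each $x^j$ with $0<j<l$ for the same short time along a curve in $D$ with velocity $w^j$, we obtain $p\ll\tilde x^1\ll\dots\ll\tilde x^{l-1}\ll q$. These inequalities persist for $p'$ near $p$ and $q'$ near $q$. Consecutive points are joined in $O$ by the choice of $\delta$.

*Step 5: The relation $\to$ is definably realized in $D$, and hence definable.*

Identify $D$ definably with $\mathbb R^d$, and let $U\subset D$ correspond to a closed ball about the origin. Every compact subset of $D$ lies in such a set $U$, and we treat the radius as a further parameter. Let $E$ be the set of pairs joined by an increasing path lying in $\partial U$ or in a slice of $U$. Equivalently,

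$$E=\{(a,b):a\to_{\partial U}b\}\cup\{(a,b):a\to_Ub\ \text{ and }\ a_i=b_i\text{ for some }i\}.$$

This relation is reflexive, and compact by (1). It is definably realized in $U$ by the induction hypothesis and Step 1. So it suffices to show that $\to_U$ is contained in a bounded power of $E$. Put $J(a,b)=\{r:a\to_Ur\to_Ub\}$. We claim that

$$a\to_Ub\quad\text{and}\quad J(a,b)\cap\partial U\subset\{a,b\}\qquad\Longrightarrow\qquad(a,b)\in E^2. \tag{2}$$

We may assume $a\ll b$. Since $E^2$ is closed, we may also replace $a$ and $b$ by nearby points strictly between them on a connecting path. Then $J(a,b)\subset\operatorname{int}U$.

By (S) and (T), there is an index $i$ such that a nonconstant increasing path with constant $i$-th coordinate starts at every point of $A$. Let $r$ maximize $\sigma$ on the compact set $J(a,b)\cap\{z_i=a_i\}$. If $r\ll b$, then Step 4 with $O=\operatorname{int}U$ shows that we can move $r$ a little along such a path without leaving $J(a,b)$. This is impossible. So $r$ agrees with $b$ in some coordinate, and $(a,r),(r,b)\in E$. This proves (2).

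Now let $p\to_Uq$, and let $H$ be a maximal $\to_U$-chain in $J(p,q)\cap(\partial U\cup\{p,q\})$. It contains $p$ and $q$, it is compact by (1), and $\sigma$ embeds it in $\mathbb R$. By maximality, (2) applies to any two consecutive points of $H$.

Let $Z_1,\dots,Z_{M_1}$ be the partition of $\partial U$ given by the induction hypothesis. Put $H_0=\{q\}$ and $H_j=\operatorname{cl}(H\cap Z_j)$. Since $E$ is closed, every pair $a\le b$ in one $H_j$ belongs to $E$.

A point $a\in H\setminus\{q\}$ either has an immediate successor in $H$, which lies in some $H_j$, or is a limit from above of points of some $H_j$ and so belongs to $H_j$. In both cases $\max H_j$ lies strictly above $a$, and $(a,\max H_j)\in E^3$. Starting from $p$ and repeating, we use each $j$ at most once. Thus $(p,q)\in E^{3M_1+3}$.

*Step 6: There is $L$ such that every chain $p^1\ll\dots\ll p^L$ in $D$ contains a pair $p^k\to p^l$ with $k<l$.*

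By Step 5, the sets $W(p)=\{z\in D:p\to z\}$ form a definable family. Their boundaries have dimension less than $d$. So the induction hypothesis partitions each $\partial W(p)$ into at most $M_2$ parts, with $M_2$ independent of $p$. Put $L=2M_1(M_2+2)$, and suppose that the chain contains no such pair.

Take $U$ as in Step 5 containing the chain. For each odd $k$, Step 3 gives an increasing path $\gamma_k$ in $U\cap[p^k,p^{k+1}]$ from $p^k$ to a point $z^k\in\partial U$. For odd $k<l$, every point of $\gamma_k$ is $\ll$ every point of $\gamma_l$.

There is a set $I$ of $M_2+2$ odd indices for which the points $z^k$ lie in one part of $\partial U$. Let $h=\min I$ and $W=W(p^h)$. For $k\in I\setminus\{h\}$ we have $p^h\to z^h\to z^k$, so $z^k\in W$, whereas $p^k\notin W$. Hence $\gamma_k$ contains a point $b^k\in\partial W$.

Two of these points, $b^k\ll b^l$, lie in one part of $\partial W$, and so $b^k\to b^l$. By Step 4, every point near $b^l$ is accessible from every point near $b^k$. Some of the latter points belong to $W$. Therefore $b^l\in\operatorname{int}W$, a contradiction.

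*Step 7: The partition of $D$.* Suppose first that $A$ has no tangent vector $v\gg0$. By (T), no pair $p\ll q$ satisfies $p\to q$. By Step 6, all $\ll$-chains in $D$ then have fewer than $L$ elements. Partition $D$ according to the length of the longest such chain ending at a point. The parts are definable and contain no pair $p\ll q$, so we are done.

Suppose now that tangent vectors $v\gg0$ exist, necessarily at every point. Partition $D$ into cells $V\lhd D$, partition each of these in the same way, and continue for $2N(L-1)$ rounds. Only the $d$-dimensional cells of the last round need be considered. Let $D_1$ be one of them. There are open cells

$$D_1\subset D_2\subset\dots\subset D_L=D$$

in which consecutive members are linked by $2N$ successive relations $\lhd$.

Any points $a\le b$ of $D_k$, $k<L$, are connected by a path, not necessarily increasing, in $D_{k+1}\cap[a,b]$. To see this, start with any path in $D_k$ from $a$ to $b$, and impose the $2N$ inequalities defining $[a,b]$ one at a time. If the path violates the next inequality, take its first and last points on the corresponding hyperplane. Replace the portion between them by a monotone path in the next larger cell. The new portion lies in the hyperplane, and it satisfies the earlier inequalities because its endpoints do.

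Assume that $p\ll q$ in $D_1$ and $p\not\to q$. Put $p^1=p$. Suppose that, for some $k<L$, we have found $p^1\ll\dots\ll p^k\ll q$ with $p^k\in D_k$ and with no two of these $k+1$ points related by $\to$. Following tangent vectors $v\gg0$ for a short time, we find $a,b\in D_k$ with

$$p^k\ll a\ll b\ll q,\qquad p^k\to a,\qquad b\to q.$$

Consider the two subsets of $D\cap[a,b]$ defined by

$$p^j\to z\ \text{ for some }j\le k,\qquad\text{respectively}\qquad z\to q.$$

They are relatively open by Step 4, and disjoint because no $p^j$ satisfies $p^j\to q$. The first contains $a$ and the second contains $b$. A path from $a$ to $b$ in $D_{k+1}\cap[a,b]$ therefore has a point $p^{k+1}$ in neither set.

Continuing up to $p^L$ contradicts Step 6. So $p\to q$ for all $p\ll q$ in $D_1$, and these pairs are definably realized by Step 5. ∎

When $C$ is a half-space, (i) follows from Hardt's triviality theorem (see [5]). The closest earlier results known to us for several inequalities are those of Basu, Gabrielov and Vorobjov [2, 3]. They introduced monotone cells, which have connected intersections with all coordinate boxes, and constructed decompositions into such cells in low dimensions. Theorem 1 holds in every dimension. It does not give a decomposition into monotone cells, because our paths may leave $A_j$. Decompositions which control the length of connecting paths, rather than their monotonicity, are due to Kurdyka [9]. Steps 4 and 6 adapt the push-up argument and the achronality of boundaries of futures from causality theory (cf. [11]).

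We now turn to product spaces. Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, let $K\subset Y$ be a pointed polyhedral cone, and let $k^0\in K\setminus\{0\}$. As in [6], put

$$(x_1,y_1)\preceq_{k^0}(x_2,y_2)\qquad\text{iff}\qquad y_1+\|x_1-x_2\|\,k^0\le_Ky_2 .$$

The boundedness assumption in the next result is that of [6: Theorem 1]. The setting is more special, but a bounded number of jumps now suffices, however they are chosen.

**Corollary 2.** *Let the norm of $X$ be polyhedral and let $A\subset X\times Y$ be closed and definable. Suppose that $P_Y(A)\cap(\widetilde y-\operatorname{int}B)=\emptyset$, where $P_Y$ is the projection onto $Y$, $\widetilde y\in Y$, and $B$ is a convex cone with $K\setminus\{0\}\subset\operatorname{int}B$. Then there are $M\in\mathbb N$ and a definable family of paths such that, for every $\varepsilon>0$, the following holds for the order $\preceq_{\varepsilon k^0}$:*

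(a) *From every point of $A$, a decreasing path in $A$ belonging to the family leads to a locally minimal point.*

(b) *A chain in $A$ contains at most $M$ locally minimal points.*

*Consequently, alternating the paths in* (a) *with arbitrary jumps to strictly smaller points of $A$ yields a minimal point after fewer than $M$ jumps.*

**Proof.** The cone $C=\{(x,y):y-\|x\|k^0\in K\}$ is pointed and polyhedral. The order $\preceq_{\varepsilon k^0}$ on $A$ corresponds to $\le_C$ on $\{(\varepsilon x,y):(x,y)\in A\}$. Apply Theorem 1 to this family of sets. Of two distinct comparable points in one part, the larger is not locally minimal. This gives (b).

The set of points of $A$ below a given $(x_0,y_0)$ is compact. Indeed, suppose that it contains points $(x_j,y_j)$ with $\|y_j\|\to\infty$. Then a subsequence of $(\widetilde y-y_j)/\|y_j\|$ converges to a point of $K\setminus\{0\}\subset\operatorname{int}B$, contrary to the assumption. A functional strictly positive on $K\setminus\{0\}$ then bounds $\|x-x_0\|$ as well.

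By (1), $\sigma$ attains its minimum over the points reached from $(x_0,y_0)$ by decreasing paths. A minimizer is locally minimal by (G), and Theorem 1(ii) gives (a). ∎

For unperturbed vector problems the order gives no control of the variable $x$, and (1) is not available. Theorem 1 supplies the missing compactness. Given $f:\Omega\to Y$, call a path $\gamma$ in $\Omega$ *improving* if $f\circ\gamma$ is $\le_K$-decreasing. Call $\overline x$ *locally efficient* if $f(x)\le_Kf(\overline x)$ implies $f(x)=f(\overline x)$ for all $x\in\Omega$ near $\overline x$.

**Corollary 3.** *Let $K$ be a pointed polyhedral cone, $\Omega\subset X$ compact and definable, and $f:\Omega\to Y$ continuous and definable. Then there is a constant $M$ such that:*

(a) *The pairs of points joined by improving paths form a compact definable set, and each such pair is joined by a definable improving path of length at most $M$.*

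(b) *From every point of $\Omega$ such a path leads to a locally efficient point.*

(c) *Every $\le_K$-chain of values of locally efficient points has at most $M$ elements.*

**Proof.** Apply Theorem 1(ii) to the graph of $f$ and the cone $X\times(-K)$. The coordinates of the paths in a definable family have a bounded number of intervals of monotonicity. Since $\Omega$ is bounded, the lengths are bounded. The Arzelà–Ascoli theorem now gives (a).

For (b), take a linear functional $y^*$ strictly positive on $K\setminus\{0\}$, and minimize $y^*\circ f$ over the points accessible from the given one. A minimizer is locally efficient by (G).

For (c), apply Theorem 1(i) to the graph of $f$ over the definable set of locally efficient points. Along an improving path in this set, $f$ is constant. Otherwise the last point at which $f$ has its initial value would not be locally efficient. Hence comparable values coming from one part coincide. ∎

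The order $\preceq_{k^0}$ with $Y=\mathbb R$ also has a geometric consequence. The *inner distance* $d_S(x,x')$ of $S\subset\mathbb R^n$ is the infimum of the lengths of paths in $S$ from $x$ to $x'$. For the Euclidean norm, the question whether $d_S$ is subanalytic for subanalytic $S$ goes back to Hardt [8]. Kurdyka and Orro [10] approximated it by subanalytic distances within any factor $1+\varepsilon$. For polyhedral norms no approximation is needed.

**Corollary 4.** *Let $\mathbb R^n$ carry a polyhedral norm and let $S\subset\mathbb R^n$ be definable. Then $d_S:S\times S\to[0,\infty]$ is definable. Moreover, there is a definable family of paths such that every rectifiable path in $S$ can be replaced by a member of the family which lies in $S$, has the same endpoints and is not longer.*

**Proof.** Take $A=S\times\mathbb R$ and $C=\{(x,t):\|x\|\le t\}$. Then $(x,0)\to_A(x',t)$ if and only if $S$ contains a path from $x$ to $x'$ of length at most $t$. Apply Theorem 1(ii). ∎

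In particular, the $\ell_1$ inner distance of a semialgebraic set is semialgebraic. For the Euclidean norm this already fails for a circle.

For semialgebraic $A$ and polyhedral $C$ given with rational coefficients, a formula for $\to_A$ can be computed. Indeed, by Tarski's transfer principle, the partition and the family in (P) can be taken with real algebraic coefficients. One can enumerate all candidates and test each by Tarski's decision procedure (see [4]). Step 1 then gives the formula. We make no claim about the complexity of this computation.

The last result shows that polyhedrality is the exact condition for the decomposition. In particular, Corollary 2(b) fails for the Euclidean plane and $Y=\mathbb R$.

**Proposition 5.** *Let $C\subset\mathbb R^N$ be a closed pointed definable convex cone. The following assertions are equivalent:*

(i) *$C$ is polyhedral.*

(ii) *Every definable $A\subset\mathbb R^N$ has a finite partition on each part of which $\le_C$ and $\to_A$ coincide.*

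(iii) *No compact definable subset of $\mathbb R^N$ has an infinite chain of locally minimal points.*

**Proof.** Theorem 1 gives (i) ⟹ (ii), and (ii) ⟹ (iii) follows as in Corollary 2(b).

Suppose that $C$ is not polyhedral. Passing to its linear hull, we may choose $e\in\operatorname{int}C$. The dual cone $C^+$ has the compact base $\Sigma=\{\lambda\in C^+:\langle e,\lambda\rangle=1\}$, which is not a polytope. Exposed points of a compact convex set are dense among its extreme points [13: Theorem 18.6], so $\Sigma$ has infinitely many of them, and they form a definable set. Hence, on some open interval, there are definable maps $t\mapsto\lambda(t)\in\Sigma$ and $t\mapsto k(t)\in C\setminus\{0\}$ such that $\lambda$ is injective and $\lambda(t)$ is the only element of $\Sigma$ vanishing at $k(t)$.

We first find a definable curve with tangent direction $k(t)$. After shrinking and translating the interval, we may assume that it contains $0$, that $k$ is $C^N$, and that for some $r\le N$ the vectors $k,\dots,k^{(r-1)}$ are linearly independent with

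$$k^{(r)}=\sum_{j<r}a_jk^{(j)},$$

where the $a_j$ are definable $C^r$ functions. Put

$$c_{r-1}=(-1)^{r-1}t^r,\qquad c_{j-1}=-c_j'-a_jc_{r-1}\quad(1\le j<r),\qquad y=\sum_{j<r}c_jk^{(j)}.$$

Then $y'=\varphi k$ with $\varphi=c_0'+a_0c_{r-1}$. All derivatives of $t^r$ of order less than $r$ vanish at $0$, so $\varphi(0)=r!>0$. Each element of $\Sigma$ vanishes at $k(\tau)$ for at most one $\tau$. Therefore, for small $t>0$,

$$y(t)-y(t/2)=\int_{t/2}^t\varphi(\tau)k(\tau)\,d\tau\in\operatorname{int}C.$$

Consider the definable function

$$\psi(t)=\max\{\mu:\ y(t)-y(t/2)-\mu e\in C\}.$$

It satisfies $0<\psi(t)\le\langle y(t)-y(t/2),\lambda(0)\rangle=o(t)$. So $\psi'(t)>0$ for small $t>0$, and $\psi'(t)\to0$ as $t\downarrow0$.

Put $g=y-\psi e$. Then $g'(t)\to r!\,k(0)\notin-C$, while $\langle g'(t),\lambda(t)\rangle=-\psi'(t)<0$. Thus, for small $\delta>0$, the map $g$ embeds $[0,\delta]$, and $g'(t)\notin C\cup(-C)$ for $0<t\le\delta$. It follows that every $g(t)$ with $t>0$ is locally minimal in the compact definable set $g([0,\delta])$. On the other hand,

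$$g(t)-g(t/2)=\big(y(t)-y(t/2)-\psi(t)e\big)+\psi(t/2)e\in\operatorname{int}C .$$

So the points $g(2^{-j}\delta)$ form an infinite chain, and (iii) fails. ∎
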